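# A Dichotomy for the Convergence Rate of the Generalized Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a constant relaxation factor in $(0,2)$, the generalized proximal point algorithm has residual $O(n^{-1/2})$ for every maximal monotone operator with a root. Slow plane rotations show that no choice of factors improves this order. We prove that rotations are the only obstruction. To each operator we attach a *rotation margin*, which measures how far all rescalings of its graph stay from a plane rotation. If the margin is positive, then every constant factor in $(0,2)$ gives residual $O(1/n)$, in any Hilbert space. In $\mathbb R^d$, the same hypothesis allows adaptively chosen, unbounded positive factors to reach residual $\epsilon$ in $O(\log^d(1/\epsilon))$ iterations, with a very large constant depending on $d$ and the margin. For every class of operators invariant under translations and positive scalings, the worst-case rate with a constant factor in $(0,2)$ is therefore either $\Theta(n^{-1/2})$ or $O(1/n)$. For every closed such class on $\mathbb R^d$, the complexity with the best adaptive factors is either $\Theta(\epsilon^{-2})$ or $O(\log^d(1/\epsilon))$. The upper bounds apply to Douglas–Rachford splitting with any step size when one of the two convex functions is strongly convex or has a Lipschitz gradient.

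**Key words:** Proximal Point Algorithm, Maximal Monotone Operator, Over-relaxation, Operator Splitting Methods, Convergence Rate

## 1 Introduction

Throughout, $\mathbb H$ is a real Hilbert space and $T:\mathbb H\to2^{\mathbb H}$ is a maximal monotone operator with graph $\operatorname{gra}T$. We seek a solution of

$$0\in T(v).\tag{1}$$

Fix $\lambda>0$ and write $J_\lambda^T=(I+\lambda T)^{-1}$. The generalized proximal point algorithm (PPA) is

$$v_{n+1}=v_n-\gamma_nG(v_n),\qquad G=I-J_\lambda^T.\tag{2}$$

The numbers $\gamma_n$ are the relaxation factors, and $\gamma_n\equiv1$ gives the classical PPA [20]. The map $G/\lambda$ is the Yosida approximation of $T$. It vanishes exactly at the roots of $T$, so we measure accuracy by the residual $\|G(v_n)\|$. All resolvents are evaluated exactly.

The scheme contains the main splitting methods for $0\in A(v)+B(v)$. Indeed,

$$G=J_\lambda^B-J_\lambda^A(2J_\lambda^B-I)\tag{3}$$

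has the form required in (2) for a suitable maximal monotone operator [12]. The factors $1$ and $2$ give the Douglas–Rachford and Peaceman–Rachford methods [15]. For the convex model

$$\min_x\ f(x)+g(Mx),\tag{4}$$

the choice $A=\partial(f^*\circ(-M^T))$, $B=\partial g^*$ gives the generalized alternating direction method of multipliers (ADMM). Convex functions are always taken to be closed and proper.

Corman and Yuan [7] proved that, for a constant factor $\gamma\in(0,2)$ and a root $v^*$,

$$\|G(v_n)\|^2\le\frac{\|v_0-v^*\|^2}{\gamma(2-\gamma)(n+1)}.\tag{5}$$

They also gave a planar example in which factors larger than $2$ are faster, including factors beyond the range of their theory. This raises two questions. For which operators is the order in (5) too pessimistic? How much can be gained from large factors? For some operators nothing can be gained.

**Example 1** (cf. [13]). *Identify $\mathbb R^2$ with $\mathbb C$, fix $n\ge1$, and let $\lambda T(v)=iv/\sqrt n$.*

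Here $G(v)=\mu v$ with $\mu=i/(\sqrt n+i)$, and $\operatorname{Re}\mu=|\mu|^2=1/(n+1)$. Thus $|1-\gamma\mu|^2=1-\gamma(2-\gamma)/(n+1)\ge n/(n+1)$ for every real $\gamma$. Writing $\pi_k=\prod_{j<k}(1-\gamma_j\mu)$, we get

$$\frac{\|G(v_k)\|}{\|v_0\|}=|\mu\pi_k|\ge\frac1{\sqrt{e(n+1)}}\qquad(0\le k\le n)\tag{6}$$

for all real factors.

Our purpose is to show that this example is the only obstruction. In Section 2 we define the rotation margin $\phi(T)\ge0$. Call a class $\mathcal C$ of maximal monotone operators *invariant* if, with each $T$, it contains $v\mapsto aT(bv+x)+w$ for all $a,b>0$ and $x,w\in\mathbb H$. Put $\phi(\mathcal C)=\inf_{T\in\mathcal C}\phi(T)$. For an invariant class, we prove the following worst-case iteration counts for reaching residual $\epsilon$ from within distance $1$ of a root.

| | $\phi(\mathcal C)>0$ | $\phi(\mathcal C)=0$ |
|---|---|---|
| Constant $\gamma\in(0,2)$, any Hilbert space | $O(1/\epsilon)$ | $\Theta(1/\epsilon^2)$ |
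| Best adaptive factors, closed class on $\mathbb R^d$ | $O(\log^d(1/\epsilon))$ | $\Theta(1/\epsilon^2)$ |

There is no intermediate behaviour. The upper bounds in the first column hold for individual operators and require no potential function, error bound or strong monotonicity. The polylogarithmic bound concerns fixed dimension, and its constant is far too large for practical use.

We briefly review related work. For subdifferentials, the residual $O(1/n)$ of the classical PPA goes back to Brezis and Lions [5], and its continuous analogue to Brezis [3]. For linear operators, such rates are characterized by resolvent conditions, in the theories of analytic semigroups and Ritt operators [18]. A positive margin is a nonlinear form of these conditions. It is implied by angle-boundedness [4], which Baillon and Haddad [2] related to analyticity in the linear case. To our recollection, a smoothing effect for nonlinear angle-bounded operators is also due to Baillon, and we do not claim that special case as new.

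For Douglas–Rachford splitting with an $L$-Lipschitz gradient, Davis and Yin [10] obtained residual $o(1/n)$ when $\lambda L$ is below approximately $1.247$. They asked whether this threshold can be raised; see [16] for recent objective bounds on a larger interval. Our criterion gives $O(1/n)$ for every $\lambda$.

As for large factors, Wang, Ma, Yang and Zhou [21] used the silver steps of [1] to obtain residual $O(n^{-1.27})$ for subdifferentials, independently of dimension. Adaptive gradient steps are studied in [22]. Davis, Drusvyatskiy and Jiang [9] proved a local $O(\log^2(1/\epsilon))$ bound for gradient descent under fourth-order growth. Recursive alternation of long and short steps appears in [14] for separated scales. Our rule shares this alternation, but its analysis has no objective function available.

Section 2 introduces the margin and verifies its positivity in several settings. Sections 3 and 4 treat constant and adaptive factors. Section 5 proves the dichotomies, and Section 6 concludes.

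## 2 Preliminaries

### 2.1 Two basic estimates

The map $G$ is firmly nonexpansive:

$$\langle G(u)-G(v),u-v\rangle\ge\|G(u)-G(v)\|^2.\tag{7}$$

In particular it is $1$-Lipschitz and maximal monotone.

**Lemma 2.1** *Let $\gamma_n\equiv\gamma\in(0,2)$. Then $\|G(v_n)\|$ is nonincreasing, and so is $\|v_n-v^*\|$ for every root $v^*$. For every $k\ge0$,*

$$\sum_{n\ge0}\langle G(v_{n+k})-G(v_n),v_{n+k}-v_n\rangle\le\frac{\|v_k-v_0\|^2}{\gamma(2-\gamma)}.\tag{8}$$

**Proof** By (7), the map $F=I-\gamma G$ satisfies

$$\|Fu-Fv\|^2\le\|u-v\|^2-\gamma(2-\gamma)\langle G(u)-G(v),u-v\rangle.$$

Apply this to $(v_{n+1},v_n)$, $(v_n,v^*)$ and $(v_{n+k},v_n)$, summing over $n$ in the last case. □

The next lemma is a form of the transportation formula [6].

**Lemma 2.2** *Let $S$ be maximal monotone, let $u\mapsto(x(u),w(u))\in\operatorname{gra}S$ be bounded and measurable, and let $(\bar x,\bar w)$ be its mean under a probability measure $\nu$. Then*

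$$\operatorname{dist}\big((\bar x,\bar w),\operatorname{gra}S\big)^2\le\iint\langle x(u)-x(u'),w(u)-w(u')\rangle\,d\nu(u)\,d\nu(u').$$

**Proof** Denote the right side by $m$. Put $z=J_1^S(\bar x+\bar w)$ and $z'=\bar x+\bar w-z\in S(z)$. Monotonicity gives

$$0\le\int\langle x-z,w-z'\rangle\,d\nu=\frac m2-\|\bar x-z\|^2.$$

The squared distance from $(\bar x,\bar w)$ to $(z,z')$ is $2\|\bar x-z\|^2$. □

### 2.2 The rotation margin

For $\zeta=p+iq$ in the complexification of $\mathbb H$, write $\|\zeta\|^2=\|p\|^2+\|q\|^2$. The *disc* with centre $(x,w)\in\mathbb H\times\mathbb H$ and vector $\zeta$ consists of the points

$$\Delta_c=\big(x+\operatorname{Re}(c\zeta),\ w+\operatorname{Re}(ic\zeta)\big),\qquad c\in\mathbb C,\ |c|\le1.$$

If $p$ and $q$ are orthogonal and of equal length, this is a translated piece of the graph of a quarter turn in their plane.

**Definition** The *rotation margin* $\phi(S)$ of a maximal monotone operator $S$ is the supremum of all $\phi\ge0$ such that

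$$\sup_{|c|\le1}\operatorname{dist}\big(\Delta_c,\operatorname{gra}(\tau S)\big)\ge\phi\|\zeta\|\tag{9}$$

for every disc and every $\tau>0$.

Our upper bounds use only the following hypothesis.

**Assumption 1** *The map $G$ in (2) satisfies $\phi(G)\ge\phi_0>0$.*

### 2.3 Operators with a positive margin

An operator is *$\sigma$-angle-bounded* [4] if any three points of its graph satisfy

$$\langle w^1-w^3,x^3-x^2\rangle\le\sigma\langle w^1-w^2,x^1-x^2\rangle.\tag{10}$$

For $\sigma=1$ this is $3$-cyclic monotonicity, which holds for all subdifferentials.

**Proposition 2.3** *There is an absolute constant $c_0>0$ with the following properties.*

*(a) A maximal monotone, $\sigma$-angle-bounded operator with $\sigma\ge1$ has margin at least $c_0/\sigma$.*

*(b) For every $\lambda>0$, $\ \phi(I-J_\lambda^T)\ge c_0\min\{1,\phi(T)\}$.*

*Moreover:*

*(c) If $f$ is $\alpha$-strongly convex, the margin of the saddle operator of (4),*

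$$T(x,y)=(\partial f(x)+M^Ty,\ \partial g^*(y)-Mx),$$

*has a positive lower bound depending only on $\|M\|/\alpha$.*

**Proof** Suppose that the operator $S$ in question has $\phi(S)<\beta$, with $\beta$ small. Replacing $S$ by $S(b\,\cdot)/b$ changes none of the hypotheses. We may therefore take a disc with $\|\zeta\|=1$ and points $(x_c,w_c)\in\operatorname{gra}(\tau S)$ within $\beta$ of $\Delta_c$. Relative to the centre, the disc points at $c=1,-i,-1$ are $(p,-q)$, $(q,p)$, $(-p,q)$. Hence

$$\sum_{c\in\{1,-i\}}\langle x_c-x_0,w_c-w_0\rangle=O(\beta).\tag{11}$$

(a) Apply (10) to the triples of parameters $(1,-i,0)$ and $(-i,-1,0)$:

$$\|q\|^2\le\sigma(\|q\|^2-\|p\|^2)+O(\sigma\beta),\qquad \|p\|^2\le\sigma(\|p\|^2-\|q\|^2)+O(\sigma\beta).$$

Adding gives $1=O(\sigma\beta)$.

(b) Take $S=G$. By (7), the sum in (11) is at least $(1-O(\beta))/\tau$, so $1/\tau=O(\beta)$. The points $(x_c-w_c/\tau,w_c)$ belong to $\operatorname{gra}(\tau\lambda T)$. They lie within $O(\beta)$ of the disc with centre $(x-w/\tau,w)$ and vector $\zeta$. Thus $\phi(T)=O(\beta)$.

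(c) Implicit constants may now depend on $\|M\|/\alpha$. Write the graph points as $((x_c,y_c),(a_c,b_c))$, write $\zeta=(\zeta_1,\zeta_2)$, and put $t=\|\zeta_1\|$.

The points $(x_c,a_c-\tau M^Ty_c)\in\operatorname{gra}(\tau\partial f)$ lie within $\beta+2\tau\|M\|$ of a disc with vector $\zeta_1$. By (a), $t=O(\beta+\tau\alpha)$. By (11) and strong convexity, either $t=O(\beta)$ or $\tau\alpha t^2=O(\beta)$. In both cases $t^3=O(\beta)$.

Next, $x_c=\nabla f^*(a_c/\tau-M^Ty_c)$, and $\nabla f^*$ is $1/\alpha$-Lipschitz. Replacing $a_c$ by $a_0$ in this formula changes $\tau Mx_c$ by $O(t+\beta)$. So $(y_c,b_c)$ lies within $O(t+\beta)$ of the graph of

$$\tau\,\partial\big[g^*+f^*(a_0/\tau-M^T\cdot)\big].$$

By (a), $\|\zeta_2\|=O(t+\beta)$. Therefore $1=O(\beta^{1/3})$. □

**Remark** The matrix $\begin{pmatrix}1&1\\-1&0\end{pmatrix}$ is covered by (c) and is not angle-bounded. For a bounded linear monotone $S$, positivity of $\phi(S)$ is equivalent to an estimate $\|(i\omega-S)\zeta\|\ge c|\omega|\|\zeta\|$ for all real $\omega$, with $c>0$. Indeed, an approximate eigenvector gives a disc near the graph. Conversely, a disc near the graph gives the approximate eigenvector $(x_1-x_0)+i(x_{-i}-x_0)$.

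**Proposition 2.4** *Let $A=\partial f_A$ and $B=\partial f_B$. Suppose that one of $\lambda f_A,\lambda f_B$ has a $\kappa$-Lipschitz gradient or is $1/\kappa$-strongly convex, where $\kappa>0$. Then the map (3) is $(1+\kappa/2)$-angle-bounded.*

**Proof** Given $v$, set

$$x=J_\lambda^Bv,\qquad b=v-x,\qquad y=J_\lambda^A(x-b),\qquad a=x-b-y.$$

Then $b\in\lambda B(x)$, $a\in\lambda A(y)$, $v=x+b$ and $G(v)=x-y=a+b$. These relations survive the substitution $(x,b,y,a)\to(b,x,-a,-y)$, with the functions replaced by $(\lambda f_B)^*$ and $(\lambda f_A)^*(-\,\cdot)$. It therefore suffices to treat the Lipschitz case. Put $z=b$ if $\lambda B$ is $\kappa$-Lipschitz, and $z=-a$ otherwise.

Take three points $v^1,v^2,v^3$. For any associated quantity $X$, write $X'=X^1-X^3$, $X''=X^3-X^2$ and $\bar X=X^1-X^2$. Expansion gives, for either choice of $z$,

$$\langle G',v''\rangle=\langle b',x''\rangle+\langle a',y''\rangle-\|G'\|^2+\langle G',\bar G+\bar z\rangle-\langle z',\bar G\rangle,$$

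$$\langle\bar G,\bar v\rangle=m+\|\bar G\|^2,\qquad m:=\langle\bar b,\bar x\rangle+\langle\bar a,\bar y\rangle.$$

Sum the subgradient inequalities around the cycle $1\to3\to2\to1$, using the strengthened inequality for the smooth function. This gives

$$\langle b',x''\rangle+\langle a',y''\rangle\le m-\frac{\|z'\|^2}{2\kappa}.$$

Also $\|\bar z\|^2\le\kappa m$ by cocoercivity. Young's inequality now yields

$$\langle G',v''\rangle\le m+\tfrac14\|\bar G+\bar z\|^2+\tfrac\kappa2\|\bar G\|^2\le(1+\tfrac\kappa2)(m+\|\bar G\|^2).\qquad\square$$

**Remark** Assumption 1 therefore holds, for every $\lambda>0$, in the following settings.

- **Generic problem (1).** The operator $T$ has a positive margin.
- **Splitting scheme (3).** Both operators are subdifferentials, and one of the two functions is strongly convex or has a Lipschitz gradient.
- **Convex optimization model (4).** For the generalized ADMM, it suffices that $f$ or $g$ is strongly convex, or that $\nabla g$ is Lipschitz. For the PPA applied to the saddle operator, it suffices that $f$ is strongly convex.

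## 3 Case 1: a constant factor $\gamma\in(0,2)$

For a subdifferential, the sum of the squared residuals is controlled by the decrease of the function. We prove a substitute that needs no function. If the iterates oscillate at some frequency, then weighted averages of them trace a disc, and Lemma 2.2 places this disc near the graph. The margin therefore bounds the amplitude of the oscillation. Plancherel's theorem adds up the frequencies.

**Lemma 3.1** *Let Assumption 1 hold and let $\gamma_n\equiv\gamma\in(0,2)$. Put $r_n=\|G(v_n)\|$ and $D=\operatorname{diam}\{v_0,\dots,v_N\}$, where $N\ge1$. Then*

$$\gamma(2-\gamma)\sum_{n=0}^{N-1}r_n^2\le C\,D\,r_0,$$

*where $C$ depends only on $\phi_0$.*

**Proof** The letter $C$ denotes constants depending only on $\phi_0$. We may assume $r_0>0$.

*Step 1: interpolation.* Let $t=\gamma N$. For $s\in[\gamma n,\gamma(n+1))$ and $0\le n<N$, put $x(s)=v_n$ and $w(s)=G(v_n)$. Put $w=0$ outside $[0,t)$, define $y(s)=v_0-\int_0^sw$ on $\mathbb R$, and put $x=y$ outside $[0,t)$. Then

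$$\|x(s)-y(s)\|\le\gamma\|w(s)\|,\qquad\|w(s)\|\le r_0,\qquad\|y(s)-v_0\|\le D.$$

We must estimate $E=\int\|w\|^2=\gamma\sum_{n<N}r_n^2$.

*Step 2: test functions.* For a complex function $\psi\in C_c^\infty(0,1)$ with integral zero, write

$$W_\psi w(s,h)=\int_0^1\psi(u)w(s+hu)\,du.$$

Since $w$ is real, $\|\hat w\|$ is even. Plancherel's theorem gives Calderón's identity

$$\int_0^\infty\!\!\int_{\mathbb R}\|W_\psi w\|^2\,ds\,\frac{dh}h=Q(\psi)E,\qquad Q(\psi)=\frac12\int_{\mathbb R}|\hat\psi(\xi)|^2\frac{d\xi}{|\xi|}.\tag{12}$$

Fix a nonzero $\chi\in C_c^\infty(0,1)$ and set

$$\Psi=a\,(e^{i\omega u}\chi)',\qquad\psi=\Psi',\qquad\tilde\psi=\psi-i\omega\Psi,$$

where $a>0$ makes $\max|\psi|=1$. Both $\psi$ and $\tilde\psi$ have integral zero. Their Fourier transforms have moduli $a\xi^2|\hat\chi(\xi-\omega)|$ and $a|\xi||\xi-\omega||\hat\chi(\xi-\omega)|$. Hence $Q(\tilde\psi)/Q(\psi)=O(\omega^{-2})$ as $\omega\to\infty$. Fix first $\omega>0$ and then $H\ge1$, depending only on $\phi_0$, such that

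$$3Q(\tilde\psi)\le\tfrac14\phi_0^2Q(\psi),\qquad\frac{3\omega^2}{2H^2}\le\tfrac14\phi_0^2Q(\psi).\tag{13}$$

Integration by parts gives $W_\psi y=hW_\Psi w$. With $\tau=h/\omega$, it follows that

$$\tau W_\psi w-iW_\psi y=\tau W_{\tilde\psi}w.\tag{14}$$

*Step 3: one window.* Suppose $[s,s+h]\subset[0,t]$, and put

$$m(s,h)=\int_0^1\!\!\int_0^1\langle x(s+hu)-x(s+hu'),\,w(s+hu)-w(s+hu')\rangle\,du\,du'.$$

The integrand is nonnegative. For $|c|\le1$, the function $1+\operatorname{Re}(c\psi)$ is a probability density on $[0,1]$, bounded by $2$. Apply Lemma 2.2 to $\tau G$ with this density. If $\bar x,\bar w$ are the unweighted means over the window, then

$$\big(\bar x+\operatorname{Re}(cW_\psi x),\ \tau\bar w+\operatorname{Re}(c\tau W_\psi w)\big)$$

lies within $2\sqrt{\tau m}$ of $\operatorname{gra}(\tau G)$.

Compare these points with the disc having centre $(\bar x,\tau\bar w)$ and vector $\zeta=-i\tau W_\psi w$. The second coordinates agree. By (14), the first coordinates differ by at most $\tau\|W_{\tilde\psi}w\|+\|W_\psi(x-y)\|$. Applying (9), dividing by $\tau$ and squaring, we obtain

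$$\phi_0^2\|W_\psi w\|^2\le\frac{12\omega}h\,m+3\|W_{\tilde\psi}w\|^2+\frac{3\omega^2}{h^2}\|W_\psi(x-y)\|^2.\tag{15}$$

*Step 4: the scales $h\ge H\gamma$.* Put $\ell(h)=\min\{hr_0,D\}$. Fix a time lag $b\in[0,h]$ and write $s=\gamma n+s'$, with $0\le s'<\gamma$. The index at time $s+b$ is $n+k$, where $k=\lfloor(s'+b)/\gamma\rfloor\le2h/\gamma$ is independent of $n$. If both times lie in $[0,t)$, then $k<N$, and so $\|v_k-v_0\|\le2\ell(h)$.

Sum over $n$ using (8), integrate over $s'$, and average over the lags $b=h|u-u'|$. This gives

$$\int_{\{s:\,[s,s+h]\subset[0,t]\}}m(s,h)\,ds\le\frac{4\ell(h)^2}{2-\gamma}.$$

For the remaining windows, $W_\psi w$ vanishes unless the window contains $0$ or $t$. Such $s$ form a set of measure at most $2h$. We always have $\|W_\psi w\|\le r_0$ and

$$W_\psi w=\frac1h\int_0^1\psi'(u)\big(y(s+hu)-v_0\big)\,du.$$

Thus $\|W_\psi w\|\le C\ell(h)/h$. Finally, $\int\|W_\psi(x-y)\|^2ds\le\gamma^2E$. Together with (15), these bounds give

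$$\phi_0^2\int\|W_\psi w\|^2ds\le\frac{C\ell(h)^2}{(2-\gamma)h}+3\int\|W_{\tilde\psi}w\|^2ds+\frac{3\omega^2\gamma^2}{h^2}E.$$

Since $\int_0^\infty\ell(h)^2h^{-2}dh=2Dr_0$, relations (12) and (13) imply

$$\int_{H\gamma}^\infty\!\int\|W_\psi w\|^2\,ds\,\frac{dh}h\le\frac{CDr_0}{2-\gamma}+\frac12Q(\psi)E.\tag{16}$$

*Step 5: the scales $h<H\gamma$.* By (7) and (8) with $k=1$, the squared norms of the jumps of $w$, including those at $0$ and $t$, sum to at most

$$2r_0^2+\frac{\gamma r_0^2}{2-\gamma}\le\frac{4r_0^2}{2-\gamma}.$$

Because $\int\psi=0$ and $|\psi|\le1$, the norm of $W_\psi w$ is at most the sum of the norms of the jumps in the window. There are at most $H+1$ of them. Each jump belongs to the window for a set of $s$ of measure $h$. Hence

$$\int_0^{H\gamma}\!\!\int\|W_\psi w\|^2\,ds\,\frac{dh}h\le\frac{4H(H+1)\gamma r_0^2}{2-\gamma}\le\frac{CDr_0}{2-\gamma},$$

where we used $\gamma r_0=\|v_1-v_0\|\le D$. Add this to (16) and use (12). □

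**Theorem 3.2** *Let Assumption 1 hold, let $\gamma_n\equiv\gamma\in(0,2)$, and put $D_n=\operatorname{diam}\{v_0,\dots,v_n\}$. There is $K\ge2$, depending only on $\phi_0$, such that*

$$\|G(v_n)\|\le\frac{KD_n}{\gamma(2-\gamma)n}\qquad(n\ge1).\tag{17}$$

*In particular, if $v^*$ is a root, then*

$$\|G(v_n)\|\le\frac{2K\|v_0-v^*\|}{\gamma(2-\gamma)n}.$$

**Proof** Put $a_n=\gamma(2-\gamma)nr_n$, so that $a_1\le2D_1$. For $n\ge2$, let $k=\lfloor n/2\rfloor\ge n/3$. Lemma 3.1 applied to $v_k,\dots,v_n$, together with monotonicity of the residuals, gives

$$\gamma(2-\gamma)\frac n2r_n^2\le CD_nr_k.$$

Thus $a_n^2\le6CD_na_k$. Induction gives $a_n\le KD_n$ with $K=\max\{2,6C\}$. If $v^*$ is a root, then $D_n\le2\|v_0-v^*\|$ by Lemma 2.1. □

## 4 Case 2: adaptive factors without an upper bound

In this section $\mathbb H=\mathbb R^d$ and Assumption 1 holds. All constants depend only on $d$ and $\phi_0$.

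### 4.1 Length of trajectories

We first show that the flow $\dot y=-G(y)$ cannot wind much. The last part of the proof adapts the argument for self-contracted curves and their relaxations in [17, 8].

**Lemma 4.1** *There is an integer $\Lambda\ge1$ such that every solution of $\dot y=-G(y)$ satisfies*

$$\int_0^t\|\dot y\|\le\Lambda\|y(t)-y(0)\|\qquad(t\ge0).$$

**Proof** Put $\eta(t)=\|G(y(t))\|$ and $D(t)=\operatorname{diam}y([0,t])$. By monotonicity, the distance between two solutions is nonincreasing, $\eta$ is nonincreasing, and

$$\|y(t)-z\|\le\|y(s)-z\|+(t-s)\|G(z)\|\qquad(s\le t,\ z\in\mathbb R^d).\tag{18}$$

We may assume $\eta(0)>0$. Then $\eta$ never vanishes, by uniqueness of solutions. Take $\gamma=t/n$ in (17) and let $n\to\infty$. Convergence of Euler's method gives $t\eta(t)\le KD(t)$.

We next replace the diameter by the chord $\ell=\|y(t)-y(0)\|$. For each integer $j\ge0$, we have $\|y(s+jt)-y(s)\|\le j\ell$. Thus $D(jt)\le D(t)+2j\ell$. With $j=\lceil2K\rceil$,

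$$D(t)\le t\eta(jt)+2j\ell\le\frac Kj\big(D(t)+2j\ell\big)+2j\ell\le\frac12D(t)+3j\ell.$$

Setting $K_1=6jK$ and shifting time, we obtain

$$D(t)\le K_1\|y(t)-y(0)\|,\qquad(t-s)\eta(t)\le K_1\|y(t)-y(s)\|.\tag{19}$$

Let $\nu=1/(4(d+1))$ and $\vartheta=\nu/K_1$. Let $t_j$ be the first time with $\eta(t_j)=\vartheta^j\eta(0)$, and keep those times $t_0,\dots,t_p$ that belong to $[0,t]$. Write $y_j=y(t_j)$. These points are distinct by (19), and the same inequality gives

$$\int_0^t\|\dot y\|\le\frac{K_1}\vartheta\Big(D(t)+\sum_{i<p}\|y_{i+1}-y_i\|\Big).\tag{20}$$

For $i<j<l$, relations (18) and (19) give

$$\|y_j-y_l\|\le\|y_i-y_l\|+\nu\|y_j-y_i\|.$$

Squaring shows that the unit vectors from $y_i$ to the later points have pairwise inner products at least $-\nu$. Taking $j=i+1$ and using the triangle inequality also gives $\|y_l-y_i\|\ge\frac13\|y_{i+1}-y_i\|$ for all $l>i$.

Let $q$ be the point of least norm in the convex hull of these unit vectors. By Carathéodory's theorem, $\|q\|^2\ge1/(d+1)-\nu=3\nu$. Each of the vectors therefore has inner product at least $2\varpi:=\sqrt{3\nu}$ with $q/\|q\|$. Fix a finite $\varpi$-net $\Xi$ of the unit sphere. For each $i<p$, there is $\xi_i\in\Xi$ such that

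$$\langle\xi_i,y_l-y_i\rangle\ge\frac\varpi3\|y_{i+1}-y_i\|\qquad(l>i).$$

Sum over the indices having the same $\xi_i$, taking for $l$ the next such index, or $p$ for the last one. The left sides telescope. Hence $\sum_{i<p}\|y_{i+1}-y_i\|\le3|\Xi|D(t)/\varpi$. Now use (20) and (19). □

A *piece* is a finite string of consecutive iterates of (2) with positive factors. With $s_n=\|v_{n+1}-v_n\|$, its *length* is $\sum s_n$ and its *variation* is $\sum s_n^2$. Set

$$N_0=(4\Lambda)^3,\qquad\delta=(100N_0)^{-2}.$$

An *$r$-move* is a piece with variation at most $\delta r^2$ whose endpoints are at distance at least $r$.

**Lemma 4.2** *If $N$ is a power of $N_0$, then $N$ consecutive $r$-moves form an $N^{2/3}r$-move.*

**Proof** By induction, it suffices to take $N=N_0$. Put $r'=N_0^{2/3}r=N_0r/(4\Lambda)$. The total variation is at most $N_0\delta r^2\le\delta r'^2$. Suppose that the endpoints are at distance less than $r'$.

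We use a standard comparison with the flow (cf. [19]). Let $v(t)$ interpolate the iterates linearly at the times $t_n=\sum_{j<n}\gamma_j$. Let $y$ be the flow with the same starting point. On $[t_n,t_{n+1}]$, monotonicity gives

$$\frac d{dt}\|v-y\|^2\le2(t-t_n)\langle G(v_n)-G(y),G(v_n)\rangle\le2(t-t_n)\|G(v_n)\|^2+2s_n\|\dot y\|.$$

Let $\mathcal L$ be the length of $y$ over the whole time interval, and let $E=\max\|v-y\|$. Since $s_n\le\sqrt\delta\,r$, integration and Lemma 4.1 give

$$E^2\le N_0\delta r^2+2\sqrt\delta\,r\mathcal L,\qquad\mathcal L\le\Lambda(r'+E)=\frac{N_0r}4+\Lambda E.$$

Thus $E^2\le r^2/100+rE/50$, and $E\le r/4$. The flow then travels at least $r/2$ during each move. This gives $N_0r/2\le\mathcal L\le(N_0+\Lambda)r/4$, a contradiction. □

### 4.2 The relaxation rule

Fix $\epsilon>0$. The entire run stops at the first iterate with $\|G(v)\|\le\epsilon$. Until then, write $u(v)=G(v)/\|G(v)\|$. A *step of length $s$* is a step of (2) with factor $s/\|G(v)\|$.

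The rule is recursive. Given a subspace $W$, a probe looks for an iterate whose direction $u(v)$ has a definite component outside $W$. To approach a trial point, we apply a probe of lower dimension to the directions orthogonal to the desired one.

Put $\kappa_0=L_0=1$. For $k=1,\dots,d$, choose the following constants, whose dependence on $k$ is suppressed:

$$\theta=\frac{\kappa_{k-1}}{320},\qquad N_1=\lceil(1+4/\theta)^k\rceil,\qquad\alpha=\frac{\delta\theta}{8N_1},\qquad N_2=\Big\lceil\frac1{\theta\alpha}\Big\rceil.$$

Choose a power $N_3$ of $N_0$ so large that $\beta=7N_3^{-2/3}$ satisfies

$$L_{k-1}\beta\le\theta,\qquad N_1N_2N_3\beta^2\le\tfrac14.$$

This is possible because $N_3\beta^2=49N_3^{-1/3}$. Finally, set

$$L_k=2N_1N_2(\alpha+N_3L_{k-1}\beta)\ge1,\qquad\kappa_k=\theta/L_k.$$

In both procedures below, $W$ is a subspace of dimension $k$.

**Procedure $\mathrm{Probe}_k(W,r)$.** Run $\mathrm{Stage}_k(W,2^{-j}r)$ for $j=0,1,2,\dots$ in succession. Interrupt the probe, together with everything it has called, at the first iterate $v$ at which one of the following occurs. The starting iterate is also tested.

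- We have $\|P_{W^\perp}u(v)\|\ge\kappa_k$. The probe then *turns*.
- The first stage is running, and $v$ is at distance at least $r$ from the start. The probe then *moves*.

A turn takes precedence over a move, and an outer probe takes precedence over an inner one. The probe with $k=0$ turns immediately.

**Procedure $\mathrm{Stage}_k(W,\rho)$, for $k\ge1$.** Let $a$ be the starting iterate. Choose a $\theta\rho$-net of $(a+W)\cap\bar B(a,2\rho)$ with at most $N_1$ points. For each net point $q$, make $N_2$ *attempts*. An attempt repeats the following at most $N_3$ times, with $v$ denoting the current iterate.

1. If $\|P_W(q-v)\|\le\rho/20$, declare $q$ *reached* and pass to the next net point.
2. Otherwise call $\mathrm{Probe}_{k-1}(W\cap(q-v)^\perp,\beta\rho)$.
3. If this probe turns, take one step of length $\alpha\rho$ and end the attempt.

The procedures only select the positive numbers $\gamma_n$. They evaluate $G$ at the iterates and nowhere else.

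### 4.3 Convergence rate

Call $z$ a *target* of a piece if $\langle G(v),v-z\rangle\ge0$ for every iterate $v$ of the piece. The targets form a convex set containing all roots. We have

$$\|v_{n+1}-z\|^2=\|v_n-z\|^2-2s_n\langle u(v_n),v_n-z\rangle+s_n^2.\tag{21}$$

So the squared distance to a target increases by at most the variation.

Every piece has a target in the convex hull of its iterates (cf. [11]). Indeed, Brouwer's theorem gives a point $p$ of the hull with $\langle G(p),v-p\rangle\ge0$ throughout the hull. By monotonicity, $p$ is a target.

**Proposition 4.3** *A call of $\mathrm{Probe}_k(W,r)$ has length at most $L_kr$ and variation at most $\delta r^2$. It ends within $C_k\log^k(2+r/\epsilon)$ steps. For $k\ge1$, each of its stages has at most $C_k\log^{k-1}(2+r/\epsilon)$ steps.*

**Proof** We use induction on $k$. The case $k=0$ is immediate.

*Step 1: bounds for a stage.* A stage of radius $\rho$ makes at most $N_1N_2N_3$ calls and $N_1N_2$ steps of its own. This gives its step count. Its length is at most $L_k\rho/2$, and its variation is at most

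$$N_1N_2(\alpha^2+N_3\delta\beta^2)\rho^2\le\delta\rho^2/2.$$

Summing over the radii proves the length and variation bounds for the probe.

It remains to bound the number of stages. Consider a stage of radius $\rho$ that is completed without interruption, starting at $a$ and ending at $b$. Every step of the probe starts from an iterate with $\|P_{W^\perp}u\|<\kappa_k$. Since $\kappa_kL_k=\theta$, the iterates of this stage and all later stages lie in

$$\Sigma=\{z:\|P_{W^\perp}(z-a)\|\le\theta\rho\}.$$

Let $Z$ be the convex set of targets of this stage that belong to $\Sigma$.

*Step 2: the stage approaches every nearby point of $Z$.* We claim that

$$Z\cap\bar B(a,2\rho)\subset\bar B(b,\rho/10).\tag{22}$$

Let $z$ belong to the left side, and choose a net point $q$ with $\|q-z\|\le2\theta\rho$. By (21), all iterates of the stage lie within $3\rho$ of $z$.

Suppose that $q$ is never reached. An inner probe that moves is a $\beta\rho$-move. By Lemma 4.2, $N_3$ consecutive such probes would have endpoints at distance at least $7\rho$, which is impossible. Thus each of the $N_2$ attempts for $q$ contains a turn.

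Consider such an inner probe, starting at $v$ and turning at $v'$. Let $\xi$ be the unit vector along $P_W(q-v)$. The orthogonal complement of $W\cap(q-v)^\perp$ is $W^\perp\oplus\mathbb R\xi$. Since the outer probe has not turned,

$$|\langle u(v'),\xi\rangle|\ge\kappa_{k-1}-\kappa_k\ge160\theta.$$

Hence $|\langle u(v'),P_W(q-v)\rangle|\ge8\theta\rho$. Moreover,

$$\|(z-v')-P_W(q-v)\|\le\|z-q\|+\|v-v'\|+\|P_{W^\perp}(q-v)\|\le4\theta\rho.$$

Therefore $|\langle u(v'),v'-z\rangle|\ge4\theta\rho$. This inner product is nonnegative because $z$ is a target. Summing (21) over the stage gives

$$\|b-z\|^2\le4\rho^2-8N_2\alpha\theta\rho^2+\delta\rho^2/2<0,$$

a contradiction.

So $q$ is reached at some iterate $v$, and $\|v-z\|\le\rho/20+3\theta\rho\le\rho/16$. By (21), $\|b-z\|^2\le\rho^2/256+\delta\rho^2/2\le\rho^2/100$. This proves (22).

*Step 3: passing to the next radius.* Call a completed stage *confined* if all its iterates are at distance less than its radius from its start. The first stage is confined if it is completed, since otherwise the probe would have been interrupted.

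Suppose that our stage is confined. It has a target in the convex hull of its iterates, so $Z$ meets $B(a,\rho)$. The ball $\bar B(b,\rho/10)$ lies in the interior of $\bar B(a,2\rho)$. Since $Z$ is connected, (22) implies

$$\varnothing\ne Z\subset\bar B(b,\rho/10).\tag{23}$$

If the next stage is completed, take a target $p$ of the two stages together, in the convex hull of their iterates. Then $p\in Z$, so $\|p-b\|\le\rho/10$. By (21), all iterates of the next stage lie within $\rho/9$ of $p$, and hence at distance less than $\rho/2$ from $b$. Thus every completed stage is confined and satisfies (23).

*Step 4: a stage with $\rho\le\epsilon/4$ cannot be completed.* Suppose that it is, and let $\xi$ be the unit vector along $P_WG(a)$. We have $\|P_WG(a)\|>\epsilon/2$. Since $G$ is $1$-Lipschitz and the stage is confined, $\langle G(v),\xi\rangle>\epsilon/2-\rho>0$ at all its iterates. Thus $z-t\xi\in Z$ for every $z\in Z$ and $t\ge0$, contrary to (23).

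The probe therefore starts only $O(\log(2+r/\epsilon))$ stages. This completes the induction. □

**Theorem 4.4** *Let $\mathbb H=\mathbb R^d$, let Assumption 1 hold, and let $v^*$ be a root with $R=\|v_0-v^*\|$. Choose the factors in (2) by running $\mathrm{Probe}_d(\mathbb R^d,2^j\epsilon)$ for $j=0,1,2,\dots$ in succession. Then the run stops at an iterate with $\|G(v_N)\|\le\epsilon$, where*

$$N\le C(d,\phi_0)\log^d(2+R/\epsilon).$$

*All iterates lie within $1.05R$ of $v^*$. The rule uses only $d$, $\phi_0$, $\epsilon$, the iterates and their residual vectors.*

**Proof** We may assume $\|G(v_0)\|>\epsilon$, so that $R>\epsilon$. None of these probes can turn, because $W^\perp=\{0\}$. Put $r_j=2^j\epsilon$. The variation through the end of call $j$ is at most $\frac43\delta r_j^2\le r_j^2/300$. Since $v^*$ is a target, all iterates up to that time satisfy

$$\|v-v^*\|^2\le R^2+r_j^2/300.$$

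If call $j$ moves, then $r_j^2\le4(R^2+r_j^2/300)$, and so $r_j\le2.1R$. Every call that is started therefore has $r_j\le5R$, which gives the bound on the iterates.

There are $O(\log(2+R/\epsilon))$ calls, and the last one ends by the stopping test. Each earlier call moves and so uses only its first stage. Proposition 4.3 gives the bound on $N$. □

Theorems 3.2 and 4.4 apply in all the settings listed at the end of Section 2, whenever $G$ has a zero. For the generalized ADMM, $d$ is the number of rows of $M$.

## 5 The dichotomy

We now show that a positive margin is also necessary for an invariant class. Examples of invariant classes are the subdifferentials, the $\sigma$-angle-bounded maximal monotone operators, and all maximal monotone operators.

**Theorem 5.1** *Let $\mathcal C$ be an invariant class on a Hilbert space. Fix $\lambda>0$ and a constant factor $\gamma\in(0,2)$. For $n\ge1$, let $\mathcal R_n$ be the supremum of $\|G(v_n)\|/\|v_0-v^*\|$ over $T\in\mathcal C$, roots $v^*$ and starting points $v_0\ne v^*$.*

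- *If $\phi(\mathcal C)>0$, then $\mathcal R_n\le C/(\gamma(2-\gamma)n)$, where $C$ depends only on $\phi(\mathcal C)$.*
- *If $\phi(\mathcal C)=0$, then*

$$\frac1{\sqrt{e(n+1)}}\le\mathcal R_n\le\frac1{\sqrt{\gamma(2-\gamma)(n+1)}}.$$

**Proof** The upper bounds follow from Proposition 2.3(b), Theorem 3.2 and (5).

Suppose $\phi(\mathcal C)=0$, and fix $n$ and $\beta>0$. By invariance, there are $S\in\mathcal C$ and a unit vector $\zeta$ such that $0\in S(0)$ and

$$\operatorname{dist}\big((\operatorname{Re}(c\zeta),\operatorname{Re}(ic\zeta)),\operatorname{gra}S\big)\le\beta\qquad(|c|\le1).\tag{24}$$

To obtain them, take a disc violating (9) with constant $\beta/2$, translate a graph point near its centre to the origin, and dilate.

Let $T=S/(\lambda\sqrt n)\in\mathcal C$. For $(x,w)\in\operatorname{gra}S$, we have $G(x+w/\sqrt n)=w/\sqrt n$. Use (24) with parameter $c/(1+i/\sqrt n)$. Since $G$ is $1$-Lipschitz,

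$$G(\operatorname{Re}(c\zeta))=\operatorname{Re}(\mu c\zeta)+O(\beta)\qquad(|c|\le1),\tag{25}$$

where $\mu$ is as in Example 1.

Start from $v_0=\operatorname{Re}(c\zeta)$ with $|c|=1$. Since $|\pi_k|\le1$, induction gives $v_k=\operatorname{Re}(\pi_kc\zeta)+O(\beta)$ for $k\le n$, with constants depending only on $n$. Put

$$b=\max_{|c|=1}\|\operatorname{Re}(c\zeta)\|\ge1/\sqrt2.$$

Then $\|v_0\|\le b$. A suitable argument of $c$ gives $\|G(v_n)\|\ge|\mu\pi_n|b-O(\beta)$. Let $\beta\to0$ and use (6). □

Call $\mathcal C$ *closed* if it contains every maximal monotone operator whose resolvent $J_1$ is a pointwise limit of resolvents of members of $\mathcal C$.

**Theorem 5.2** *Let $\mathcal C$ be a closed invariant class on $\mathbb R^d$, and fix $\lambda>0$.*

- *If $\phi(\mathcal C)>0$, there is a rule for choosing positive factors that reaches residual $\epsilon$ within $C\log^d(2+\|v_0-v^*\|/\epsilon)$ iterations, for every $T\in\mathcal C$ with a root $v^*$. The constant depends only on $d$ and $\phi(\mathcal C)$.*
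- *If $\phi(\mathcal C)=0$, then for each $n\ge1$ there are $T\in\mathcal C$ with $0\in T(0)$ and a unit vector $v_0$ such that, for all real factors,*

$$\min_{k\le n}\|G(v_k)\|\ge\frac1{\sqrt{e(n+1)}}.$$

**Proof** The first assertion follows from Proposition 2.3(b) and Theorem 4.4.

For the second, take operators satisfying (24) with $\beta\to0$. Their resolvents are firmly nonexpansive and fix the origin. Along a subsequence, the resolvents converge locally uniformly and the vectors $\zeta$ converge. The limit is the resolvent of a member of $\mathcal C$ whose graph contains a disc with centre $0$ and unit vector $\zeta$.

Dilate this graph by factors tending to infinity and pass to a limit again. We obtain $S\in\mathcal C$ with

$$\operatorname{Re}(ic\zeta)\in S(\operatorname{Re}(c\zeta))\qquad(c\in\mathbb C).$$

By monotonicity, the periodic function $t\mapsto\|\operatorname{Re}(e^{it}\zeta)\|^2$ has nonnegative derivative, so it is constant. Thus $c\mapsto\sqrt2\operatorname{Re}(c\zeta)$ is an isometry from $\mathbb C$ onto a plane. For $T=S/(\lambda\sqrt n)$, relation (25) holds on this whole plane with no error. An iteration started there is the iteration of Example 1, and (6) applies. □

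The lower bound holds even if the factors are chosen with full knowledge of $T$. Consequently, for a closed invariant class on $\mathbb R^d$, if any relaxation rule has complexity $o(\epsilon^{-2})$, then every constant factor in $(0,2)$ has complexity $O(1/\epsilon)$ and some rule has complexity $O(\log^d(1/\epsilon))$.

## 6 Conclusions

For invariant classes of maximal monotone operators, the bound (5) has the correct order exactly when rescaled graphs come arbitrarily close to a plane rotation. Otherwise, every constant factor in $(0,2)$ gives residual $O(1/n)$. In fixed dimension, the same condition allows unbounded adaptive factors to give a polylogarithmic iteration count. This shows how large the benefit of factors above $2$, observed in [7], can be. For closed invariant classes on $\mathbb R^d$, it also shows exactly when such a benefit is available.

The adaptive rule needs a lower bound on the margin, and its constants grow very quickly with the dimension. We have not addressed the optimality of the exponent $d$, inexact resolvents, or the constant factor $\gamma=2$. Finding a practical rule with a comparable guarantee remains a natural next problem.
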